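# HOW FAR A LASSO MODEL CAN BE FROM ITS ENTERING ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nested model confidence sets treat a lasso model of size $k$ as the first $k$ covariates to enter the solution path. We determine how badly this can fail. For designs whose Gram matrix has condition number at most a fixed $\kappa>1$, and arbitrary responses, the largest number of covariates that can have entered when the model has size $k$ is $k^{(4/\pi)\arctan\sqrt\kappa}$, up to powers of $\log k$. The same rate gives the worst-case width needed to enclose the selected model between two initial segments of the first-entry order. The upper bound extends to $p>n$ under a sparse Riesz condition of sufficiently high rank. The lower bound holds for standardized covariates, and necessarily involves nearly coincident knots of the path.

*Key words and phrases:* Entering order, Hilbert matrix, lasso path, nested model confidence set, sparse Riesz condition.

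## 1. Introduction

A model confidence set describes the uncertainty of model selection by reporting several plausible models; see Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), and Li et al. (2019). For shrinkage methods, Li and Jiang (2024) introduced the nested model confidence set (NMCS). They list the covariates in their entering order (EO) along the lasso path, identify a selected model of size $k$ with the first $k$ entries, and obtain lower and upper bound models by shortening and lengthening this list. They note that covariates can also leave the path, which they regard as rare and mostly due to strong correlation. This raises the question of how accurate the identification is when correlations are weak or moderate.

Several earlier results bear on the question. No covariate leaves the path under the positive cone condition of Efron et al. (2004), or for sufficiently sparse noiseless signals and incoherent designs (Donoho and Tsaig (2008)). For unrestricted designs, the path can have exponentially many pieces (Mairal and Yu (2012)). For a $q$-sparse signal with Gaussian errors, Zhang and Huang (2008) showed, under a sparse Riesz condition with ratio $\kappa$, that with high probability every model above the noise level has at most $(2+4\kappa)q$ covariates; see also Foucart, Tadmor and Zhong (2020). For Gaussian designs, Su, Bogdan and Candès (2017) and Su (2018) studied how early false covariates appear.

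Position in the EO depends on a different quantity, the size of the *union* of all earlier models. This union also underlies stability selection (Meinshausen and Bühlmann (2010)). To our knowledge, it has not been bounded in terms of the size of the selected model.

We show that its worst-case size is $k^{\theta(\kappa)}$, up to logarithmic factors, where $\kappa$ bounds the condition number of the Gram matrix and

$$
\theta(\kappa)=\frac4\pi\arctan\sqrt\kappa. \tag{1.1}
$$

For example, $\theta(3)=4/3$. The exponent is less than two for every $\kappa$, with no assumption on the response or the tuning parameter. It exceeds one for every $\kappa>1$. Thus, no fixed degree of near-orthogonality guarantees that the selected model lies within the first $O(k)$ entries of the EO.

Section 2 gives the definitions, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

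## 2. Methods

### 2.1. The entering order

Let $y\in\mathbb R^n$, let $X$ be an $n\times p$ matrix, and write $C=X'X/n$. For $\mu>0$, let $b(\mu)$ minimize

$$
\frac1{2n}\|y-Xb\|^2+\mu\|b\|_1. \tag{2.1}
$$

Equivalently, the vector $z(\mu)=X'\{y-Xb(\mu)\}/(n\mu)$ satisfies

$$
\|z(\mu)\|_\infty\le1,\qquad z_j(\mu)=\operatorname{sign}b_j(\mu)\ \text{ whenever } b_j(\mu)\ne0. \tag{2.2}
$$

All minimizers have the same $z(\mu)$, because they have the same fitted values.

Fix $\lambda>0$, which may depend on the data. The selected model $\hat M$ is the support of a solution $b(\lambda)$, and $k=|\hat M|$. The EO $\{e_1,\ldots,e_p\}$ ranks the covariates by decreasing $\sup\{\mu:b_j(\mu)\neq0\}$. Ties are broken arbitrarily, and covariates that never enter come last. The number of covariates that have entered by $\lambda$ is

$$
N(\lambda)=\#\{j:b_j(\mu)\ne0\text{ for some }\mu\ge\lambda\}.
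$$

### 2.2. Width of a nested set

The bounds of an NMCS are initial segments of the EO, and its width is the difference of their sizes. Hence, the width needed to enclose a model $M$ is

$$
w(M)=\min\big\{j-i:\{e_1,\ldots,e_i\}\subseteq M\subseteq\{e_1,\ldots,e_j\}\big\}.
$$

If no covariate leaves the path, then $N(\lambda)=k$ and $w(\hat M)=0$.

One can force $\hat M$ to be an initial segment by moving its members to the front, keeping the order of the other covariates. We call this the *anchored* order. Li and Jiang (2024) handle departures by a two-step rule based on $\hat M$, given in their supplement. Our statements concern the two orders defined here.

## 3. Theoretical Properties

Throughout, $\kappa>1$ is fixed, $\delta=(\kappa-1)/(\kappa+1)$, and $\theta=\theta(\kappa)$. Note that

$$
\theta=1+\frac2\pi\arcsin\delta=2-\frac2\pi\arccos\delta. \tag{3.1}
$$

### 3.1. An upper bound for every response

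We use the sparse Riesz condition of Zhang and Huang (2008).

**A1.** For every set $T$ of at most $d$ covariates, the eigenvalues of $C_{TT}$ lie in $[1-\delta,1+\delta]$.

Multiplying $X$ by a scalar does not change the sequence of lasso models. Therefore, A1 covers any spectral bounds with ratio $\kappa$. If $C$ itself has condition number at most $\kappa$, then A1 holds for every $d$ after rescaling.

**Theorem 1.** *There is a constant $c_1$, depending only on $\kappa$, with the following property. Let $y$ and $\lambda>0$ be arbitrary, let $k=|\hat M|\ge3$, and suppose that A1 holds with $d\ge c_1k^\theta(\log k)^5$. Then, for every $\mu>\lambda$, the lasso solution is unique and has at most $\kappa k$ nonzero entries, and*

$$
N(\lambda)\le c_1k^{\theta}(\log k)^5.
$$

### 3.2. A matching lower bound

**Theorem 2.** *There is a constant $c_2>0$, depending only on $\kappa$, such that, for every sufficiently large $k$, there exist $p\le k^2$, a $p\times p$ correlation matrix $C$ with eigenvalues in $[1-\delta,1+\delta]$, and $\beta\in\mathbb R^p$ with the following property. Let $X'X/n=C$ and $y=X\beta+\varepsilon$, where the errors are i.i.d. with mean zero and a fixed finite variance. With probability tending to one as $n\to\infty$, the model $\hat M$ at $\lambda=1$ has size $k$, and:*

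*(a) at least $c_2k^\theta(\log k)^{-7}$ covariates outside $\hat M$ precede a member of $\hat M$ in the EO;*

*(b) the next model on the path adds to $\hat M$ one covariate that has not entered before.*

By Theorem 1, at most $\kappa k$ covariates are active at once on the part of this path above $\lambda$. The large value of $N(\lambda)$ comes from turnover.

**Corollary 1.** *Let $W(k,\kappa)$ be the supremum of $w(\hat M)$ over all $n$, $p$, designs with $C$ of condition number at most $\kappa$, responses, and values of $\lambda$ such that $|\hat M|=k$. Then,*

$$
\lim_{k\to\infty}\frac{\log W(k,\kappa)}{\log k}=\frac4\pi\arctan\sqrt\kappa.
$$

*Furthermore, on the event in Theorem 2, enclosing the next model on the path between initial segments of the anchored order requires a width of at least $c_2k^\theta(\log k)^{-7}$.*

Thus, anchoring gives $\hat M$ width zero, but passes the difficulty to a model that differs from $\hat M$ by one covariate. The next result shows that this behavior requires near ties.

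**Proposition 1 (Separated knots).** *Suppose that the eigenvalues of $C$ lie in $[1-\delta,1+\delta]$, that $k\geq1$, and that the lasso model is constant on $[\lambda,\lambda+\Delta]$, for some $\Delta>0$. Let $\lambda_{\max}=\|X'y/n\|_\infty$. Then, $N(\lambda)\le c_3k\{1+\log(\lambda_{\max}/\Delta)\}$, where $c_3$ depends only on $\kappa$.*

## 4. Conclusion

On designs with condition number at most $\kappa$, a lasso model of size $k$ always lies within the first $k^{\theta(\kappa)+o(1)}$ entries of the EO, and this exponent cannot be lowered. In particular, whenever such a model contains the true model, an initial segment of that length is a valid upper bound model, whatever the error distribution.

The lower bound is a worst-case statement about models on the path. We do not claim that $\beta$ in Theorem 2 is sparse, or that the required sample size is moderate. The result limits the structural premise of the NMCS, and does not contradict the coverage theorem of Li and Jiang (2024). The exact power of $\log k$ remains open.

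The complementary exponent $2-\theta=(4/\pi)\arctan\kappa^{-1/2}$ is also the sharp Hölder exponent of Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. Related polynomial growth occurs for orthogonal polynomials whose weight is bounded above and below (Denisov (2018)). Our proofs use neither result.

## Supplementary Material

Write $\ell=\log k$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\kappa$.

### S1. Proof of Theorem 1

We follow the path backward from $\lambda$. After rescaling, the penalty relaxes on the unselected covariates and essentially tightens on the selected ones. We test these two groups against fractional differences taken in opposite directions. This adapts the multiplier method of control theory (Zames and Falb (1968); Willems and Brockett (1968)).

Until Section S1.4, assume that all eigenvalues of $C$ lie in $[1-\delta,1+\delta]$.

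#### S1.1. The rescaled path

Write $b=b(\lambda)$, $z=z(\lambda)$, and $s=\operatorname{sign}(b)$, so that $\|s\|^2=k$. For $h>0$, define

$$
u(h)=\frac{b(\lambda+h)-b}{h},\qquad \xi(h)=\frac{(\lambda+h)z(\lambda+h)-\lambda z}{h}-s.
$$

The definition of $z(\cdot)$ gives

$$
Cu(h)=-s-\xi(h). \tag{S.1}
$$

Put $g(h)=2(1+\lambda/h)$. By (2.2), $\xi_j(h)$ is a subgradient at $u_j(h)$ of

$$
\psi_{j,h}(x)=\begin{cases}|x|+(\lambda/h)(|x|-z_jx),&j\notin\hat M,\\ g(h)\,(-s_jx-|b_j|/h)_+,&j\in\hat M.\end{cases} \tag{S.2}
$$

These functions are convex and nonnegative, and vanish at zero. Hence,

$$
0\le\psi_{j,h}\{u_j(h)\}\le\xi_j(h)u_j(h). \tag{S.3}
$$

For $j\notin\hat M$, the function $\psi_{j,h}$ is nonincreasing in $h$.

For $j\in\hat M$ and any $V\ge\sup_h|\xi_j(h)|$, we may replace $g(h)$ in (S.2) by $\min\{g(h),V\}$. Indeed, on the sloping part $g(h)=|\xi_j(h)|\le V$, and at the kink $|\xi_j(h)|\le\min\{g(h),V\}$. Thus, $\xi_j(h)$ remains a subgradient and (S.3) still holds. We call this *truncation at $V$*.

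**Lemma 1.** *For every $h>0$,*

$$
\|u(h)\|\le\frac{\sqrt k}{1-\delta},\qquad\|Cu(h)\|^2\le\kappa k,\qquad\xi(h)'u(h)\le\frac k{1-\delta}.
$$

*If $|z_j(\lambda+h)|=1$, then $|\{Cu(h)\}_j|\ge1$. In particular, there are at most $\kappa k$ such $j$.*

*Proof.* By (S.1), $u'Cu+\xi'u=-s'u\le\sqrt k\|u\|$, and $\xi'u\ge0$ by (S.3). The three bounds follow from $u'Cu\ge(1-\delta)\|u\|^2$ and $\|Cu\|^2\le(1+\delta)u'Cu$. If $|z_j(\lambda+h)|=1$, then $|(Cu)_j|\ge(\lambda+h-\lambda|z_j|)/h\ge1$. ∎

#### S1.2. A maximal inequality for the selected covariates

Let $U_j=\sup_h|u_j(h)|$ and $V_j=\sup_h|\xi_j(h)|$.

**Lemma 2.** $\sum_{j\in\hat M}(U_j^2+V_j^2)\lesssim k^\theta\ell^3$.

*Proof.* Set $\nu_0=(2/\pi)\arccos\delta\in(0,1)$ and $\nu=\nu_0\{1-1/(2\ell)\}$. By (3.1),

$$
\cos(\pi\nu/2)-\delta\gtrsim1/\ell,\qquad k^{2-\nu}\lesssim k^\theta. \tag{S.4}
$$

Write $1-(1-x)^\nu=\sum_{r\ge1}a_rx^r$. Then, $0<a_r\lesssim r^{-1-\nu}$ and $\sum_r a_r=1$. For a finitely supported sequence $(x_t)_{t\in\mathbb Z}$ with Fourier transform $\hat x$, define

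$$
(D_\pm x)_t=\sum_{r\ge1}a_r(x_t-x_{t\mp r}),\qquad \|x\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\mathrm i\omega}|^\nu|\hat x(\omega)|^2d\omega.
$$

The Fourier multipliers of $D_\pm$ have modulus $|1-e^{\mathrm i\omega}|^\nu$ and argument in $[-\pi\nu/2,\pi\nu/2]$. Therefore,

$$
\langle x,D_\pm x\rangle\ge\cos(\pi\nu/2)\|x\|_*^2,\qquad|\langle\tilde x,D_\pm x\rangle|\le\|\tilde x\|_*\|x\|_*. \tag{S.5}
$$

We also have

$$
\max_t|x_t|\lesssim\|x\|_*,\qquad\|1_{\{1,\ldots,m\}}\|_*^2\lesssim\sum_ra_r\min(r,m)\lesssim m^{1-\nu}. \tag{S.6}
$$

The first bound follows from Fourier inversion and the Cauchy–Schwarz inequality, because $\nu\le\nu_0<1$. The second follows from (S.5). For vector sequences, sum $\|\cdot\|_*^2$ over the coordinates.

Truncate at $V=(1+\sqrt\kappa)\sqrt k$, as (S.1) and Lemma 1 permit. The function $\min(g,V)$ is nonincreasing, with values in $[2,V]$. Hence, $(0,\infty)$ splits into $O(\ell)$ intervals, on each of which it varies by a factor of at most two.

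Take $h_1<\cdots<h_m$ in one such interval, with $m\le2k$. Write $g_t=\min\{g(h_t),V\}$ and $\psi_{j,t}=\psi_{j,h_t}$. Define sequences $u_t=u(h_t)$, $\xi_t=\xi(h_t)$, and $\tilde s_t=s$ for $1\le t\le m$, all equal to zero for other $t$.

For $j\notin\hat M$ and $r\ge1$, the subgradient inequality and $\psi_{j,t}\le\psi_{j,t-r}$ give

$$
\sum_t\xi_{j,t}(u_{j,t}-u_{j,t-r})\ge\sum_{t=1}^m\psi_{j,t}(u_{j,t})-\sum_{t=r+1}^m\psi_{j,t}(u_{j,t-r})\ge0.
$$

For $j\in\hat M$, we have instead $\psi_{j,t-r}\le(g_{t-r}/g_t)\psi_{j,t}$. Shifting in the opposite direction gives

$$
\begin{aligned}
\sum_{j\in\hat M}\sum_t\xi_{j,t}(u_{j,t}-u_{j,t+r})
&\ge\sum_{j\in\hat M}\sum_{t=r+1}^m\{\psi_{j,t}(u_{j,t})-\psi_{j,t-r}(u_{j,t})\}\\
&\ge-\frac k{1-\delta}\sum_{t=r+1}^m\frac{g_{t-r}-g_t}{g_t}\ \ge\ -\frac{k\min(r,m)}{1-\delta}.
\end{aligned}
$$

The second step uses (S.3) and Lemma 1. The third uses telescoping and $g_1\le2g_m$.

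Let $\mathcal D$ act as $D_+$ on the coordinates outside $\hat M$, and as $D_-$ on those in $\hat M$. Put $E=(km^{1-\nu})^{1/2}$. Summing the last two displays with weights $a_r$ yields $\langle\xi,\mathcal Du\rangle\ge-O(E^2)$. Since $u+\xi=(I-C)u-\tilde s$ and $\|I-C\|\le\delta$, (S.5) and (S.6) give

$$
\cos(\pi\nu/2)\|u\|_*^2\le\langle u+\xi,\mathcal Du\rangle+O(E^2)\le\delta\|u\|_*^2+O(E)\|u\|_*+O(E^2).
$$

By (S.4), $\|u\|_*^2\lesssim\ell^2E^2\lesssim k^\theta\ell^2$. The same bound holds for $\xi=-Cu-\tilde s$. Thus, by (S.6),

$$
\sum_j\big(\max_tu_{j,t}^2+\max_t\xi_{j,t}^2\big)\lesssim k^\theta\ell^2.
$$

Choose the points $h_t$ to approach the $2k$ suprema of $|u_j|$ and $|\xi_j|$, $j\in\hat M$, on the interval. Summing over the $O(\ell)$ intervals proves the lemma. ∎

#### S1.3. Counting the covariates that enter

**Lemma 3.** *For any $m$ and any $0<h_0\le\cdots\le h_m$,*

$$
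\sum_{t=1}^m\|u(h_t)-u(h_{t-1})\|^2\lesssim k^\theta\ell^3.
$$

*Proof.* Truncate each coordinate $j\in\hat M$ at $V_j$. By (S.1), $u_t=u(h_t)$ minimizes

$$
\Phi_t(x)=\tfrac12x'Cx+s'x+\sum_j\psi_{j,h_t}(x_j),
$$

and $-O(k)\le\Phi_t(u_t)\le0$. Strong convexity gives

$$
\tfrac12(1-\delta)\|u_t-u_{t-1}\|^2\le\Phi_t(u_{t-1})-\Phi_t(u_t).
$$

The sum of the right sides equals

$$
\Phi_0(u_0)-\Phi_m(u_m)+\sum_{t=1}^m\{\Phi_t(u_{t-1})-\Phi_{t-1}(u_{t-1})\}.
$$

A coordinate outside $\hat M$ contributes at most zero to each term of the last sum. Because $g$ is decreasing, a coordinate $j\in\hat M$ contributes at most

$$
V_j\{(U_j-|b_j|/h_t)_+-(U_j-|b_j|/h_{t-1})_+\}.
$$

These terms telescope to at most $U_jV_j$. Now apply Lemma 2. ∎

We finish with the dyadic argument of Rademacher and Menshov. Suppose that $N\ge1$ covariates are active at some $\mu>\lambda$. Choose one such value $\lambda+h$ for each, and sort the chosen values as $h_0\le\cdots\le h_{N-1}$. Put $v_t=Cu(h_t)$. By Lemma 1, $N\le\sum_j\max_tv_{j,t}^2$.

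By the binary expansion of $t$, the difference $v_t-v_0$ is a sum of increments $v_{(a+1)2^r}-v_{a2^r}$, with at most one for each $0\le r\le\log_2N$. For fixed $r$, Lemma 3 bounds the sum of the squared norms of all such increments by $O(k^\theta\ell^3)$. Minkowski's inequality gives

$$
\sqrt N\le\Big(\sum_j\max_tv_{j,t}^2\Big)^{1/2}\lesssim(1+\log N)(k^\theta\ell^3)^{1/2}.
$$

It follows that $\log N\lesssim\ell$, and then that $N(\lambda)\le N+k\lesssim k^\theta\ell^5$.

#### S1.4. Reduction from A1

Let $N_0=ck^\theta\ell^5$ be the bound just proved, with $c$ so large that $N_0\ge(\kappa+1)k+1$. Assume A1 with $d\ge2N_0$. Call $T$ *admissible* if $T\supseteq\hat M$ and $|T|\le d$. The lasso restricted to an admissible set has solution $b$ at $\lambda$, so the preceding results apply to it.

Fix $\mu>\lambda$, and take the restricted solution with the smallest objective value over all admissible sets. Its support $S$ has size at most $\kappa k$. For every $j$, the set $\hat M\cup S\cup\{j\}$ is admissible, so (2.2) holds at $j$. Hence, this solution solves the full problem.

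Suppose that more than $\kappa k$ indices satisfied $|z_j(\mu)|=1$. Choose $\lfloor\kappa k\rfloor+1$ of them, including $S$. Together with $\hat M$, they form an admissible set that contradicts Lemma 1. All solutions are therefore supported on one set of at most $\kappa k$ linearly independent columns, which proves uniqueness.

By (2.2), the values of $\mu>\lambda$ with a given sign pattern form an interval. Starting from $\hat M$, add the supports on these finitely many intervals in increasing order of $\mu$. If $N(\lambda)>N_0$, the first union with more than $N_0$ elements has at most $N_0+\kappa k\le d$ elements. The lasso restricted to this union activates all of them, contradicting Section S1.3. Theorem 1 follows with $c_1=2c$. ∎

### S2. Proof of Theorem 2

We couple two groups of covariates through a discrete Hilbert transform. As one group replaces the other, the rescaled coefficient at the boundary between them is polynomially large. Each such coefficient briefly draws many additional covariates into the model.

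Take $k$ large, and define $\gamma$ by $\sin\pi\gamma=\delta-1/\ell$, $0<\gamma<1/2$. Then, $\gamma$ stays in a compact subset of $(0,1/2)$, and $1+2\gamma=\theta-O(1/\ell)$.

#### S2.1. An identity for the Hilbert kernel

Define $f_r$ by

$$
F(\zeta)=(1-\zeta^2)^{-\gamma}(1-\zeta)^{2\gamma-1}=\sum_{r\ge0}f_r\zeta^r.
$$

The case $a\ge0$ below describes a latent vector of a Hilbert matrix, of the kind studied by Rosenblum (1958) and Hill (1960). We also need the sign for $a<0$.

**Lemma 4.** *We have $f_r\asymp(r+1)^{-\gamma}$ and $f_{r+2}/f_r=1+O\{1/(r+1)\}$. For every integer $a$,*

$$
\frac{\sin\pi\gamma}{\pi}\sum_{r\ge0}\frac{f_{2r}}{a+r+1/2}=\begin{cases}f_{2a},&a\ge0,\\ \cos(\pi\gamma)f_{-2a-1},&a<0.\end{cases}
$$

*Proof.* The first factor of $F$ has a positive coefficient of order $(r+1)^{\gamma-1}$ at $\zeta^{2r}$. The second has a positive coefficient of order $(r+1)^{-2\gamma}$ at $\zeta^r$. Convolution gives the first claim. The equation $(1-\zeta^2)F'=(1-2\gamma+\zeta)F$ gives

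$$
(r+2)f_{r+2}=(1-2\gamma)f_{r+1}+(r+1)f_r,
$$

and hence the second claim.

Write $F(\zeta)=(1-\zeta)^{-1}\{(1-\zeta)/(1+\zeta)\}^\gamma$. For $\zeta=e^{\mathrm i\omega}$ with $0<|\omega|<\pi$, the ratio in braces is $-\mathrm i\tan(\omega/2)$. Thus, $\zeta^{-1}F(1/\zeta)=-e^{\mathrm i\pi\gamma\operatorname{sign}\omega}F(\zeta)$, that is,

$$
-\mathrm i\sin(\pi\gamma)\operatorname{sign}(\omega)F(\zeta)=\zeta^{-1}F(1/\zeta)+\cos(\pi\gamma)F(\zeta).
$$

The $r$th Fourier coefficient of $-\mathrm i\operatorname{sign}\omega$ is $-2/(\pi r)$ for odd $r$, and zero for even $r$. Comparing the coefficients of $\zeta^{-2a-1}$ gives the identity. To justify multiplying the series, use $F(\rho\zeta)$ on the left and let $\rho\uparrow1$. These functions converge in $L^1$, and the stated series converges absolutely. ∎

#### S2.2. The core covariates

Let $R=\lfloor c'k/\ell^2\rfloor$ and $L=\lfloor c''R/\ell\rfloor\le R/2$, where $c',c''>0$ are small constants chosen below. The core covariates are $A_i$, $1\le i\le R$, and $B_j$, $-R<j\le L$. For all integers $i,j$, put

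$$
H_{ij}=\frac{\sin\pi\gamma}{\pi(i-j+1/2)}.
$$

The Fourier multiplier of this kernel has constant modulus $\sin\pi\gamma$. Restricting $H$ to the core indices, the matrix

$$
C_0=\begin{pmatrix}I&H\\H'&I\end{pmatrix}
$$

therefore satisfies $\|C_0-I\|\le\delta-1/\ell$.

For core indices $i,j$ and $0\le t\le L$, define

$$
P_i(t)=\sum_{j\le-R}H_{ij}f_{2(t-j)},\qquad Q_j(t)=\sum_{i>R}H_{ij}f_{2(i-t)}.
$$

All terms are positive. By Lemma 4, both sums are $O(R^{-\gamma})$, and both $P_i(0)/P_i(t)$ and $Q_j(0)/Q_j(t)$ are $1+O(L/R)$.

Fix $1\le t\le L$. Set $\phi_i=0$ for $i<t$ and $\chi_j=0$ for $j>t$. Define the remaining core entries by

$$
\phi_i=P_i(0)+(H\chi)_i\quad(i\ge t),\qquad\chi_j=Q_j(0)+(H'\phi)_j\quad(j\le t).
$$

Only entries $H_{ij}$ with $i\ge t\ge j$ occur in this system, and they are positive. Its solution operator is thus a convergent Neumann series of nonnegative matrices. With $P(t),Q(t)$ in place of $P(0),Q(0)$, Lemma 4 shows that the solution would be $\phi_i=f_{2(i-t)}$ and $\chi_j=f_{2(t-j)}$. By positivity, the actual solution satisfies

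$$
\chi_j=\{1+O(L/R)\}f_{2(t-j)}\qquad(j\le t). \tag{S.7}
$$

For $1\le i<t$, put $a=t-i$. Lemma 4 and (S.7) give

$$
P_i(0)+(H\chi)_i=\cos(\pi\gamma)f_{2a-1}+O(L/R)\sum_{r\ge0}\frac{f_{2r}}{|r-a+1/2|}.
$$

The first term is of order $a^{-\gamma}$, and the last sum is $O(a^{-\gamma}\ell)$. The expression is therefore positive if $c''$ is small.

Put $x^t=R^\gamma(-\phi,\chi)$ and $\alpha=R^\gamma(P(0),-Q(0))$. The vector $\alpha$ has bounded entries and does not depend on $t$. We have shown the following.

1. The vector $x^t$ vanishes at $A_i$ for $i<t$ and at $B_j$ for $j>t$. It is positive at $B_j$ for $j\le t$, and is at least $R^\gamma/2$ at $B_t$.
2. The vector $\alpha+C_0x^t$ vanishes at $A_i$ for $i\ge t$ and at $B_j$ for $j\le t$. It is positive at $A_i$ for $i<t$.

#### S2.3. Realization on a lasso path

We first add $k_0=k-R-1$ auxiliary covariates, whose role is to replace $\alpha$ by the vector of ones. Represent them by orthonormal vectors, and let $\bar e$ be their sum divided by $\sqrt{k_0}$. Take vectors $q_j$ orthogonal to them, with Gram matrix $C_0$. Represent core covariate $j$ by the unit vector $(q_j+v_j\bar e)/\rho_j$, where

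$$
\rho_j=(1+v_j^2)^{1/2},\qquad\rho_j-\sqrt{k_0}\,v_j=\alpha_j.
$$

By monotonicity in $v_j$, this equation has a solution with $|v_j|\le|\alpha_j-1|/(\sqrt{k_0}-1)$. Hence, $\|v\|\lesssim\sqrt{R/k}$. The resulting Gram matrix $C$ differs from $\operatorname{diag}(I,C_0)$ by $O(\|v\|)$ in norm. For small $c'$,

$$
\|C-I\|\le\delta-\frac1{2\ell}. \tag{S.8}
$$

Let $u^t$ equal $\rho_jx_j^t$ on the core, and $-1-v'x^t/\sqrt{k_0}$ on each auxiliary covariate. The corresponding combination of the vectors is $\sum_jx_j^tq_j-\sqrt{k_0}\,\bar e$. Thus, $1+(Cu^t)_j=0$ on the auxiliary covariates, and on the core

$$
1+(Cu^t)_j=(\alpha+C_0x^t)_j/\rho_j. \tag{S.9}
$$

For small $\epsilon>0$, let $h_t=\epsilon^{2(L+1-t)}$, $1\le t\le L$. Define vectors $b$ and $\sigma$ as follows.

| Covariate | $b$ | $\sigma$ |
|---|---|---|
| auxiliary, or $A_i$ with $i>L$ | $1$ | $0$ |
| $A_i$ with $i\le L$ | $h_i/\epsilon$ | $0$ |
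| $B_j$ | $0$ | $\epsilon h_{\max(j,1)}$ |

The lasso depends on the data only through $C$ and $X'y/n$. Set $X'y/n=Cb+\mathbf 1-\sigma$, so that $b(1)=b$. By (2.2), a nonnegative vector $b+hu$ is the solution at $1+h$ if the slacks

$$
S_j=\sigma_j+h\{1+(Cu)_j\}
$$

lie in $[0,2]$ and vanish on its support.

At $h=h_t$, set the coefficients of $A_i$, $i<t$, and $B_j$, $j>t$, to zero, and solve $S_j=0$ for the other coordinates. As $\epsilon\to0$, we have $b_{A_i}/h_t\to0$ for $i<t$, and $\sigma_{B_j}/h_t\to0$ for $j\le t$. By facts 1 and 2 and (S.9), the resulting $u$ tends to $u^t$. For small $\epsilon$:

- The auxiliary coefficients and those of $A_i$, $i\ge t$, are positive, because their entries of $b/h_t$ diverge.
- The coefficients of $B_j$, $j\le t$, are positive by fact 1.
- The slacks of $A_i$, $i<t$, are positive by fact 2.
- The slacks of $B_j$, $j>t$, are positive, because $\sigma_{B_j}/h_t\to\infty$.

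All slacks tend to zero, so this vector is the lasso solution. Fixing a small $\epsilon$, we obtain

$$
\frac{b_{B_t}(1+h_t)}{h_t}>\frac{R^\gamma}4,\qquad|b_{B_t}(1+h_r)|<1\qquad(1\le r,t\le L). \tag{S.10}
$$

#### S2.4. Covariates that enter and leave

Let $K=\lfloor R^{2\gamma}/(100\ell^2)\rfloor$. For $t=1,\ldots,L$ in turn, add a group of $K$ covariates. Each has $C_{jj}=1$, correlation $-\eta_t$ with $B_t$, zero correlation with every other covariate, and $X_j'y/n=1$. The solution at $\lambda=1$ is unchanged, because $b_{B_t}=0$.

We will take $0<\eta_t\le5R^{-\gamma}$. The added correlations form disjoint star-shaped blocks, each of norm $\eta_t\sqrt K\le1/(2\ell)$. By (S.8), the eigenvalues stay in $[1-\delta,1+\delta]$. In particular, the lasso solution is unique and continuous in $(C,X'y/n)$.

Suppose that (S.10) holds just before group $t$ is added, and put

$$
\eta^0=\Big\{\max_r b_{B_t}(1+h_r)/h_r\Big\}^{-1}<4R^{-\gamma}.
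$$

At the current solution for $1+h_r$, a new covariate has residual correlation $1+\eta_tb_{B_t}(1+h_r)$. If $\eta_t=\eta^0$, this lies in $[0,1+h_r]$ for every $r$. All $L$ solutions then remain valid when extended by zeros.

Now take $\eta_t$ slightly larger than $\eta^0$. At a maximizing $r$, the new coefficients cannot all vanish: otherwise, the old coefficients would be unchanged, and (2.2) would fail. By symmetry and uniqueness, all $K$ new coefficients are nonzero there. By continuity, a small enough increase preserves (S.10) and every coefficient that was nonzero at any $1+h_r$.

After $L$ steps, each of the $LK$ new covariates is active at some $\mu\ge1+h_1$ and inactive at $\lambda=1$. Their number satisfies

$$
LK\gtrsim R^{1+2\gamma}\ell^{-3}\gtrsim k^\theta\ell^{-7}.
$$

Lower their values of $X_j'y/n$ slightly. This preserves their activity, and makes $|z_j(1)|<1$ for every inactive covariate. The model is then constant on a neighborhood of $\lambda=1$.

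Finally, add two standardized covariates, orthogonal to each other and to all the rest, with $X_j'y/n=1+\tau$ and $1-\tau$. Take $\tau\in(0,h_1)$ small. The first enters after all $LK$ covariates and brings the model size to $k_0+R+1=k$. The entry of the second is the next change below $\lambda=1$. This gives (a) and (b), with $p\le k^2$ for large $k$.

These conclusions persist under small changes of $X'y/n$. Choose $\beta$ so that $C\beta$ is the vector constructed above. Under the linear model, $X'y/n-C\beta$ has mean zero and covariance $\operatorname{var}(\varepsilon_1)C/n\to0$. This proves Theorem 2. ∎

### S3. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The first $N(\lambda)$ entries of the EO contain $\hat M$, so $w(\hat M)\le N(\lambda)$. In Theorem 2, an initial segment containing $\hat M$ also contains the covariates in (a), whereas a segment contained in $\hat M$ has at most $k$ elements. The two theorems now give the limit. In the anchored order, the covariates in (a) precede the covariate in (b). The same count then applies to the next model. ∎

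*Proof of Proposition 1.* Every model at $\mu\ge\lambda$ has size at most $\kappa k$. Applying Lemma 1 with base point $\mu$ shows that $b(\cdot)$ is Lipschitz on $[\lambda,\infty)$, with constant $O(\sqrt k)$. Hence, $h\,du/dh=db/d\mu-u(h)$ has norm $O(\sqrt k)$ almost everywhere. By Minkowski's inequality, for every $a>0$,

$$
\Big[\sum_j\sup_{a\le h\le2a}\{Cu(h)\}_j^2\Big]^{1/2}\le\|Cu(a)\|+\int_a^{2a}\Big\|C\frac{du}{dh}\Big\|\,dh\lesssim\sqrt k.
$$

By Lemma 1, only $O(k)$ covariates are active anywhere in $[\lambda+a,\lambda+2a]$. Sum over $a=\Delta,2\Delta,4\Delta,\ldots$, stopping at $\lambda_{\max}$, above which the model is empty. ∎
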